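# Polynomial, Exponential and Doubly Exponential Cost of Learning Stochastic Shortest Path Flows under Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower and upper bounds are derived for the total cost of adaptive control of the positive systems studied by Bencherki and Rantzer (2025), whose guarantee starts only after the plant has been identified. The lower bounds apply to all controllers that respect the input constraints, including randomized ones. They hold already for flow models of unit-cost Stochastic Shortest Path (SSP) problems.

Let $d$ be the number of states plus inputs, let $\beta$ bound the optimal cost, and let the unmodeled dynamics satisfy $\|w(t)\|_1\le\delta\|x(t)\|_1$. Suppose that $\log^3d\le\beta\le d^{O(1)}$ and $\delta\beta=d^{-\alpha}$. Then the minimax cost over SSP flow models, divided by $\beta$, is $d^{1+o(1)}$ for $\alpha>1$, is $\exp(d^{1-\alpha+o(1)})$ for $1/2<\alpha<1$, and is $\exp\exp(d^{1-2\alpha+o(1)})$ for $0<\alpha<1/2$. With a known plant, this ratio is at most $1+o(1)$ in all three cases. The upper bounds are attained by a switching controller that knows $\beta$ and $\delta$. It is not claimed to be computationally efficient.

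## 1 Introduction

Flows in routing networks are naturally modeled by positive systems. For the linear-cost problems of Ohlin et al. (2024a), the optimal feedback is linear and comes from an algebraic equation. These problems are closely tied to SSP (Ohlin et al., 2024b).

Bencherki and Rantzer (2025) turned the algebraic equation into an adaptive controller. They bound its cost from a time $t_0$ onward, in terms of $x(t_0)$, assuming that the least-squares model error stays below a level $\rho<1/\beta$ from then on. They note that this requires suitable exploration and sufficiently small unmodeled dynamics, and they propose importing exploration methods from the SSP literature. We ask how small the unmodeled dynamics must be, and what any exploration method must pay before $t_0$.

Exponential lower bounds for learning to control are known for unstable plants (Chen and Hazan, 2021) and poorly controllable plants (Tsiamis et al., 2022). For fully actuated plants with unconstrained inputs, Chen et al. (2021) tolerate unmodeled dynamics of gain of order $1/\sqrt d$ at singly exponential cost. They observe that the scheme of Cusumano and Poolla (1988) tolerates a constant gain, with a doubly exponential upper bound on the cost. Exact minimax solutions are available for particular classes (Rantzer, 2025; Ho, 2026). We know of no published doubly exponential lower bound for adaptive control of linear plants.

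The closest lower-bound arguments concern misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020). There, a ratio $\eta$ between misspecification and target accuracy can force $e^{cd\eta^2}$ queries. Theorem 2 realizes this phenomenon in a flow network. Theorem 1 gives a different obstruction, which acts far below the bandit threshold $\eta\approx1/\sqrt d$.

### 1.1 Contributions and outline of the paper

**Contributions.** Write $\eta=\delta\beta$. We construct two families of SSP networks in which the unmodeled dynamics can keep the total flow growing, although no input can amplify it. In the first family, growth lasts about $\beta d$ steps, up to logarithms, provided that $\beta$ and $d$ exceed fixed powers of $\log(2/\eta)$. In the second, it lasts $\beta e^{cd\eta^2}$ steps, provided that $\beta\ge5$ and $d\eta^2$ is large. For $\eta\le1/80$, one controller matches both bounds up to logarithmic factors, one of which is in the exponent $d\eta^2$.

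For $\log^3d\le\beta\le d^{O(1)}$, this gives the following picture.

| Size of $\eta=d^{-\alpha}$ | Minimax cost divided by $\beta$ |
|---|---|
| $\alpha>1$ | $d^{1+o(1)}$ |
| $1/2<\alpha<1$ | $\exp(d^{1-\alpha+o(1)})$ |
| $0<\alpha<1/2$ | $\exp\exp(d^{1-2\alpha+o(1)})$ |

**Applications.** In this range of $\beta$, a version of the guarantee of Bencherki and Rantzer that starts at time zero can have polynomial constants only if $\delta\le\operatorname{polylog}(d)/(\beta d)$. Their identification hypothesis can be guaranteed in polynomial time only if $\delta=O(\sqrt{\log d/d}\,/\beta)$. Both limits hold for every estimator, forgetting factor and admissible exploration rule.

**Outline.** Section 2 defines the minimax problem and the controller. Section 3 states the results, Section 4 describes the two networks, and Section 5 concludes. Proofs are in Appendix A.

### 1.2 Notation

Vector inequalities hold entrywise, and $\mathbf 1$ is the all-ones vector. The symbol $\|\cdot\|$ denotes the $\ell_1$-norm and the matrix norm it induces. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences and are not optimized. Throughout,

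$$d=n+m,\qquad \eta=\delta\beta,\qquad \Lambda=\log(2/\eta).$$

## 2 Problem setup

Consider the system

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad u(t)\in\mathcal U(x(t)),\tag{1}$$

with $x(t)\in\mathbb R^n_+$. The input consists of blocks $u_i\in\mathbb R^{m_i}$, where $m=\sum_im_i$, and

$$\mathcal U(x)=\{u\ge0:\ \mathbf 1^\top u_i\le E_i^\top x,\ i=1,\dots,n\}.$$

Here $E_i^\top$ is row $i$ of a nonnegative matrix $E$. We allow $m_i=0$; giving such nodes an input with no effect would at most double $d$. The cost is

$$J=\sum_{t=0}^\infty\big(s^\top x(t)+r^\top u(t)\big),$$

where $r\ge0$ and $s$ is normalized so that $\min_is_i=1$.

**Assumption 1.** *The disturbance $w(t)$ is a function of the states and inputs up to time $t$. It keeps the state nonnegative and satisfies $\|w(t)\|\le\delta\|x(t)\|$.*

**Remark 1.** Such a disturbance equals $\Delta(t)x(t)$, where $\Delta(t)=w(t)\mathbf 1^\top/\|x(t)\|$ has norm at most $\delta$. It can therefore also be read as a time variation of $A$.

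### 2.1 Solution for a known plant

The algebraic equation of Ohlin et al. (2024a) is

$$p=s+A^\top p+\sum_{i=1}^n\min\{r_i+B_i^\top p,0\}E_i,\tag{2}$$

where each minimum is over zero and the entries of the vector. Assigning all of $E_i^\top x$ to a minimizing entry, when that entry is negative, gives a gain $K$ with $Kx\in\mathcal U(x)$ and

$$p=s+K^\top r+(A+BK)^\top p.\tag{3}$$

**Definition 1.** *For $\beta,L\ge1$, let $\mathcal M_{\beta,L}$ consist of the plants $(A,B)$ such that*

1. *$Ax+Bu\ge0$ and $\|Ax+Bu\|\le L\|x\|$ for all $x\ge0$ and $u\in\mathcal U(x)$;*
2. *equation (2) has a solution with $s\le p\le\beta\mathbf 1$.*

*The SSP class $\mathcal S_\beta$ is the case $L=1$, $E=I$, $s=\mathbf 1$, $r=0$.*

In $\mathcal S_\beta$, the vectors $Ae_i$ and $Ae_i+B_ie_j$ list the transition probabilities of the actions at node $i$. The missing probability goes to the goal, and $d$ is the number of state-action pairs. This class is contained in the model set $\mathcal M_\beta$ of Bencherki and Rantzer.

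Under $u=Kx$, equation (3) and Assumption 1 show that $p^\top x$ decreases by at least $1-\eta$ times the stage cost. Hence, for a known plant and $\eta<1$,

$$J\le\frac{\beta}{1-\eta}\|x(0)\|$$

in every dimension.

### 2.2 Problem formulation

A *controller* chooses $u(t)\in\mathcal U(x(t))$ from the observed history and a random seed. It knows everything except $(A,B)$ and the disturbance. Define

$$J^\star(d,\beta,\delta)=\max_{n+m_1+\dots+m_n\le d}\ \ \inf_{\text{controllers}}\ \ \sup\ \mathbb E\,J.$$

The supremum is over plants in $\mathcal S_\beta$, initial states of norm one, and disturbances satisfying Assumption 1. These are chosen without knowledge of the seed.

In this notation, the hypothesis of Bencherki and Rantzer is

$$\|E\|\,\|\hat A(t)-A\|+\|\hat B(t)-B\|\le\rho<1/\beta\qquad\text{for all }t\ge t_0,\tag{4}$$

where $(\hat A(t),\hat B(t))$ is the least-squares model formed from their correlation matrices.

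### 2.3 A switching controller

The controller holds a model $(\hat A,\hat B)\in\mathcal M_{\beta,L}$, initially arbitrary, and applies the gain $\hat K$ of that model. A *switch* occurs at step $t$ if

$$\|x(t+1)-\hat Ax(t)-\hat Bu(t)\|>\frac{\|x(t)\|}{2\beta}.\tag{5}$$

The controller then stores the triple $(x(t),u(t),x(t+1))$. It selects any model in $\mathcal M_{\beta,L}$ that satisfies $\|x^+-\hat Ax-\hat Bu\|\le\delta\|x\|$ for every stored triple $(x,u,x^+)$. The true plant is always a valid selection.

Controlling with a model consistent with the data is an established idea; see Ho et al. (2021). The task here is to count the switches.

## 3 Main results

The count rests on the following lemma.

**Lemma 1.** *Let $0<\varepsilon\le1/10$ and $M\ge1$. Let $G\in\mathbb R^{S\times S}$ have rank at most $d$ and entries in $[-M,M]$. If $G_{jj}\ge1$ for all $j$ and $|G_{ji}|\le\varepsilon$ for all $i<j$, then*

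$$S\le Cd\log(2dM)\exp\big(400\,d\varepsilon^2\log(1/\varepsilon)\big).$$

**Proof.** See Appendix A.1. ∎

**Remark 2.** The proof combines the tensor-power method of Alon (2009) and Barvinok (2014) with the determinant argument used for the eluder dimension by Russo and Van Roy (2013). A forgetting factor keeps $M$ out of the exponent.

### 3.1 Lower bounds

We say that *growth can be forced until time $T$* if there are dimensions with $n+m\le d$, and an initial state of norm one, with the following property. For every controller, some plant in $\mathcal S_\beta$ and some disturbance satisfying Assumption 1 give

$$\|x(t)\|=(1+\delta/2)^t,\qquad 0\le t\le T,\tag{6}$$

with probability at least $1/2$.

**Theorem 1.** *Let $0<\eta\le1$, $\beta\ge C\Lambda^2$ and $d\ge C\Lambda^6$. Then growth can be forced until a time*

$$T\ge c\,\beta d/\Lambda^6.$$

**Proof.** See Appendix A.2. ∎

**Remark 3.** This time depends only logarithmically on $\eta$. Hiding a single exit among $d$ routes would not achieve that, because a controller can split its flow and test about $1/\eta$ routes at once. The proof instead passes all information about the plant through slow filters. The disturbance rounds their outputs, so that only $O(\Lambda^4)$ bits reach the controller per $\beta$ steps.

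**Theorem 2.** *Let $0<\eta\le1$, $\beta\ge5$ and $d\eta^2\ge C$. Then growth can be forced until a time*

$$T\ge\beta\,e^{cd\eta^2}.$$

*The disturbance can be taken to be a nonnegative, time-invariant, memoryless function of the state. Moreover, given any estimate $\hat A(T)$ computed from the seed and the data up to time $T$, the plant can be chosen so that (6) and*

$$\|\hat A(T)-A\|>1/\beta$$

*hold together with probability at least $1/2$.*

**Proof.** See Appendix A.3. ∎

**Remark 4.** On this event, (4) requires $t_0>T$. The part of the cost omitted from Corollary 1 of Bencherki and Rantzer is then at least $(1+\delta/2)^T\ge\exp(\eta e^{cd\eta^2}/3)$.

### 3.2 Performance analysis

The upper bound allows general $E$, $s$ and $r$.

**Theorem 3.** *Let $(A,B)\in\mathcal M_{\beta,L}$, and let Assumption 1 hold with $0<\eta\le1/80$. The number $S$ of switches made by the controller of Section 2.3 satisfies*

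$$S\le Cd\log(2\beta Ld)\,e^{Cd\eta^2\Lambda},$$

*and $J\le4\beta(2L\beta)^S\|x(0)\|$. If $L=1$, then*

$$J\le\frac{(1+2\eta)^{S+1}-1}{\delta}\,\|x(0)\|.$$

**Proof.** See Appendix A.4. ∎

**Corollary 1.** *Let $0<\eta\le1/80$, $\beta\ge C\Lambda^2$ and $d\ge C\Lambda^6$. Then*

$$c\,\eta\max\Big\{\frac d{\Lambda^6},\ e^{cd\eta^2}\Big\}\ \le\ \log(1+\delta J^\star)\ \le\ C\,\eta\,d\log(2\beta d)\,e^{Cd\eta^2\Lambda}.\tag{7}$$

*In particular, let $d\to\infty$ with $\log^3d\le\beta\le d^{O(1)}$. If $\eta=d^{-\alpha}$ with $\alpha$ fixed, then*

$$\frac{J^\star}{\beta}=\begin{cases}d^{1+o(1)},&\alpha>1,\\ \exp\big(d^{1-\alpha+o(1)}\big),&1/2<\alpha<1,\\ \exp\exp\big(d^{1-2\alpha+o(1)}\big),&0<\alpha<1/2.\end{cases}$$

*If instead $\eta\le1/80$ is fixed, then $\log\log(J^\star/\beta)=\Theta(d)$.*

**Proof.** See Appendix A.5. ∎

**Remark 5.** In the same range of $\beta$, (7) locates the first threshold within a factor of about $\log^7d$. The cost is polynomial in $d$ when $\eta=O(1/d)$, and superpolynomial when $\eta d/\log^7d\to\infty$.

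## 4 Examples

In both networks, inputs act only at nodes called *gates*, and $B$ is known. The unknown part of $A$ is described by a vector $\sigma$.

### 4.1 A ladder of slow lines

Fix positive integers $k,N,\tau$ and a vector $\sigma\in\{-,+\}^N$. The network has $k$ levels, each with $N$ gates. Every gate feeds two *lines*, labeled $-$ and $+$, and each line is a sequence of $k$ nodes called *stages*.

- A gate empties in one step. Its single input is the amount sent to stage 1 of its $+$ line. The rest goes to stage 1 of its $-$ line.
- Each stage keeps the fraction $1-1/\tau$ of its content and passes on the fraction $1/\tau$.
- At gate $i$ of any level, the line labeled $\sigma_i$ is *correct*. Flow leaving a correct line of level $\ell$ goes to level $\ell+1$, or to the goal if $\ell=k$. Flow leaving any other line goes to level 1.
- Flow arriving at a level is divided equally among its gates.

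The reset to level 1 is the usual combination-lock device (Koenig and Simmons, 1993). The dimension is $n+m=2k(k+1)N$.

Put $P_\ell=(k-\ell+1)(k\tau+1)$. Equation (2) is solved by $p=P_\ell$ at the gates of level $\ell$. At stage $j$ of that level, $p=(k-j+1)\tau+P_{\ell+1}$ on a correct line and $p=(k-j+1)\tau+P_1$ otherwise. The plant therefore belongs to $\mathcal S_\beta$ whenever $3k^2\tau\le\beta$.

### 4.2 Disjoint stars

Fix positive integers $g,a,\tau$ and a vector $\sigma\in\{1,\dots,a\}^g$. The network consists of $g$ disjoint stars. Star $i$ has one gate and $a$ leaves $(i,j)$.

- A gate empties in one step. Its $a-1$ inputs are the amounts sent to leaves $2,\dots,a$. The rest goes to leaf 1.
- Each leaf keeps the fraction $1-1/\tau$ of its content. The remainder goes to the goal if $j=\sigma_i$, and back to the gate otherwise.

The dimension is $n+m=2ag$. Equation (2) is solved by $p=\tau$ at the leaves $(i,\sigma_i)$, $p=\tau+1$ at the gates, and $p=2\tau+1$ at the other leaves. The plant belongs to $\mathcal S_\beta$ whenever $2\tau+1\le\beta$.

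Write $A_\sigma$ for its state matrix. Then $\|A_\sigma-A_{\sigma'}\|=1/\tau$ whenever $\sigma\ne\sigma'$.

**Remark 6.** The difficulty comes from observing only aggregate flows. Suppose the outflow of each occupied node were measured separately, revealing the corresponding column of $A+\Delta(t)$. For $\delta<1/(2\tau)$, spreading the flow over all leaves once would then identify $\sigma$. This distinction matters when comparing flow models with sampled SSP trajectories, in which the origin of every transition is seen.

## 5 Conclusion

For SSP flow models with $\log^3d\le\beta\le d^{O(1)}$, the minimax cost of learning changes from polynomial to exponential near $\delta=1/(\beta d)$. It becomes doubly exponential beyond $\delta\approx1/(\beta\sqrt d)$. Both thresholds lie far below the level $1/\beta$ tolerated when the plant is known, and no exploration rule can raise them by more than logarithmic factors.

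The logarithmic gaps in (7) remain open, as does an efficient implementation of the model selection in Section 2.3. The ladder has nodes of large degree, so it is also natural to ask whether the middle regime persists in networks of bounded degree.

## Appendix A. Proofs

We use two standard inequalities for a sum $X$ of $N$ independent $[0,1]$-valued variables:

- Hoeffding: $\Pr[X\ge\mathbb EX+vN]\le e^{-2v^2N}$ for $v\ge0$.
- Chernoff: $\Pr[X\ge2\mu]\le e^{-\mu/3}$ whenever $\mathbb EX\le\mu$.

### A.1 Proof of Lemma 1

Set $k=1+\lfloor100d\varepsilon^2\rfloor$ and $D=\binom{d+k-1}{k}$. Then

$$D\varepsilon^{2k}\le\Big(e\,\frac{d+k}{k}\,\varepsilon^2\Big)^k\le\Big(\frac e{50}\Big)^k\le\frac1{16}.\tag{8}$$

Let $H_{ji}=(G_{ji})^k$. Writing $G_{ji}$ as an inner product in $\mathbb R^d$ and expanding the power into monomials shows that $\operatorname{rank}H\le D$.

Among the rows of $H$, choose a basis of the row space that spans maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. After padding with zeros, we obtain

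$$H_{ji}=\phi_j^\top\psi_i,\qquad \phi_j\in[-1,1]^D,\quad \psi_i\in[-M^k,M^k]^D.$$

Define

$$\lambda=1-\frac1{2D},\qquad V_1=\frac{I}{8D},\qquad V_{j+1}=\lambda V_j+\psi_j\psi_j^\top.$$

By (8),

$$\phi_j^\top V_j\phi_j\le\frac18+\sum_{i<j}\lambda^{j-1-i}H_{ji}^2\le\frac18+2D\varepsilon^{2k}\le\frac14.$$

Since $\phi_j^\top\psi_j\ge1$, the Cauchy–Schwarz inequality gives $\psi_j^\top V_j^{-1}\psi_j\ge4$. As $\lambda^D\ge1/2$,

$$\det V_{j+1}=\lambda^D\big(1+\lambda^{-1}\psi_j^\top V_j^{-1}\psi_j\big)\det V_j\ge2\det V_j.$$

On the other hand, $\operatorname{tr}V_{S+1}\le1/8+2D^2M^{2k}$, so $\det V_{S+1}\le(3DM^{2k})^D$. Comparing with $\det V_1=(8D)^{-D}$ and using $D\le d^k$ gives

$$S\le D\log_2(24D^2M^{2k})\le CDk\log(2dM).$$

If $k=1$, then $Dk=d$. If $k\ge2$, then $k\le200d\varepsilon^2\le2d$, and (8) gives $D\le\exp(400d\varepsilon^2\log(1/\varepsilon))$. The claim follows in both cases. ∎

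### A.2 Proof of Theorem 1

Let $k\ge13$ be the smallest integer such that

$$12k^2\big(6k2^{-k}+(3/4)^k\big)\le\eta.\tag{9}$$

Then $k=O(\Lambda)$. Define

$$\tau=\Big\lfloor\frac\beta{3k^2}\Big\rfloor,\quad N=\Big\lfloor\frac d{2k(k+1)}\Big\rfloor,\quad h=\Big\lfloor\frac{(k-1)\tau}6\Big\rfloor,\quad Q=\Big\lfloor\frac N{32k^3}\Big\rfloor.$$

The hypotheses make all four integers positive, so each is at least half of the quantity being rounded. In particular, $\tau\ge\beta/(6k^2)$, and $T:=Qh\ge c\beta d/k^6$.

Use the network of Section 4.1, with unit mass divided equally among the gates of level 1. Fix the controller's seed and draw $\sigma$ uniformly.

**(i) An auxiliary process.** We define a process $y(t)\ge0$ of total mass one, starting from $y(0)=x(0)$. The controller is shown $(1+\delta/2)^ty(t)$, and its input $u(t)$ is applied to $y$ as $\tilde u(t)=(1+\delta/2)^{-t}u(t)$.

Let $Y_{\ell0}(t)$ be the mass of $y(t)$ at the gates of level $\ell$. For $1\le j\le k$, let $Y_{\ell j}(t)$ be its mass at stage $j$ of all lines of that level. Let $Z_{\ell j}(t)$ be the part on correct lines.

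Divide time into blocks of length $h$. At time $bh$, round each $Z_{\ell j}(bh)$ down to a multiple $\zeta^b_{\ell j}$ of $2^{-k}$. For $t=bh+v$ with $0\le v<h$, put

$$\hat Z_\ell(t)=\sum_{j=1}^k\pi_j(v)\,\zeta^b_{\ell j},\qquad \pi_j(v)=\Pr[\operatorname{Bin}(v,1/\tau)=k-j].$$

Here $\pi_j(v)$ is the fraction of the content of stage $j$ that is at stage $k$ after $v$ steps.

The process $y$ follows the plant, except for the destination of the flow leaving the lines. For $\ell<k$, level $\ell+1$ receives $\hat Z_\ell(t)/\tau$ instead of $Z_{\ell k}(t)/\tau$. All other flow leaving the lines, including that bound for the goal, goes to level 1. Arrivals are still divided equally among the gates.

The line dynamics give

$$Z_{\ell k}(t)=\sum_{j=1}^k\pi_j(v)Z_{\ell j}(bh)+R_\ell(t),$$

where $R_\ell(t)\ge0$ is the contribution of mass that left the gates during the current block. Hence $0\le\hat Z_\ell\le Z_{\ell k}$. By induction, $y$ is nonnegative and has mass one.

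For every $v'\le h$,

$$\pi_1(v')\le\binom h{k-1}\tau^{1-k}\le\Big(\frac{eh}{(k-1)\tau}\Big)^{k-1}\le2^{1-k}.$$

The total mass at the gates is one at time zero and at most $1/\tau$ afterward. Thus at most $1+h/\tau\le k$ leaves the gates during a block, and $\sum_\ell R_\ell(t)\le2k2^{-k}$. Since $\sum_j\pi_j(v)\le1$, rounding loses at most $2^{-k}$ per level. Therefore

$$\sum_{\ell=1}^k\big(Z_{\ell k}(t)-\hat Z_\ell(t)\big)\le3k2^{-k}.$$

Redirected mass counts twice in the $\ell_1$-norm, and mass withheld from the goal counts once. Consequently,

$$\|y(t+1)-Ay(t)-B\tilde u(t)\|=\frac1\tau\Big(2\sum_{\ell<k}(Z_{\ell k}-\hat Z_\ell)+Z_{kk}\Big)\le\frac{6k2^{-k}+\hat Z_k(t)}\tau.\tag{10}$$

**(ii) The controller cannot concentrate on the correct lines.** Let $\mathcal G$ be the event that

$$Z_{\ell j}(bh)\le\tfrac34Y_{\ell j}(bh)\qquad\text{for all }0\le b<Q,\ \ 1\le\ell,j\le k.$$

We bound its probability by counting histories, as in the description-length argument of Dwork et al. (2015).

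The process $y$ depends on $\sigma$ only through the rounded numbers $\zeta$. As $\sigma$ varies, $y(bh)$ therefore ranges over a fixed set $\mathcal Y_b$ of size at most $(2^k+1)^{bk^2}\le e^{Qk^3}$.

The gates of a level always hold equal masses, and all lines have the same dynamics. Hence, in every vector of $\mathcal Y_b$, the two lines of each gate of level $\ell$ together hold $Y_{\ell j}/N$ at stage $j$.

Fix such a vector and a pair $(\ell,j)$. The mass that a uniform $\sigma$ labels correct is a sum of $N$ independent terms in $[0,Y_{\ell j}/N]$, with total mean $Y_{\ell j}/2$. By Hoeffding's inequality, it exceeds $3Y_{\ell j}/4$ with probability at most $e^{-N/8}$. A union bound gives

$$\Pr[\mathcal G^c]\le Qk^2e^{Qk^3-N/8}\le e^{2Qk^3-N/8}\le e^{-N/16}\le\tfrac12.$$

**(iii) Little mass reaches the top.** On $\mathcal G$, for $t=bh+v<T$,

$$\hat Z_\ell(t)\le\tfrac34\sum_j\pi_j(v)Y_{\ell j}(bh)\le\tfrac34Y_{\ell k}(t).\tag{11}$$

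Write $\bar Y_j=\sum_\ell Y_{\ell j}$. We claim that

$$Y_{\ell j}(t)\le(3/4)^{\ell-1}\,\bar Y_j(t),\qquad 0\le j\le k,\quad t\le T.$$

The claim holds at $t=0$, and it always holds for $\ell=1$. For $j\ge1$, the quantities $Y_{\ell j}$ and $\bar Y_j$ obey the same linear recursion with nonnegative coefficients, so the inequality is preserved. For $j=0$, (11) gives

$$Y_{\ell+1,0}(t+1)=\hat Z_\ell(t)/\tau\le(3/4)^\ell\,\bar Y_k(t)/\tau=(3/4)^\ell\,\bar Y_0(t+1).$$

This proves the claim by induction. Together with (11), it yields $\hat Z_k(t)\le(3/4)^k$ for $t<T$. By (9) and $\tau\ge\beta/(6k^2)$, the right-hand side of (10) is at most $\delta/2$.

**(iv) The disturbance.** The trajectory $x(t)=(1+\delta/2)^ty(t)$ solves (1) with

$$w(t)=(1+\delta/2)^t\Big[\tfrac\delta2\,y(t+1)+\big(y(t+1)-Ay(t)-B\tilde u(t)\big)\Big].$$

For a given $\sigma$, this is a function of the states and inputs up to time $t$. Apply it as long as $\|w(t)\|\le\delta\|x(t)\|$, and apply zero from the first violation onward. The resulting disturbance satisfies Assumption 1. On $\mathcal G$ there is no violation before time $T$, so (6) holds.

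For every seed, $\mathcal G$ has probability at least $1/2$ over $\sigma$. Hence some fixed $\sigma$ gives (6) with probability at least $1/2$ over the seed. ∎

### A.3 Proof of Theorem 2

Use the network of Section 4.2, with mass $1/g$ at each gate initially, and put

$$\tau=\Big\lfloor\frac{\beta-1}2\Big\rfloor,\quad a=\Big\lceil\frac{80}\eta\Big\rceil,\quad g=\Big\lfloor\frac d{2a}\Big\rfloor,\quad Q=\Big\lfloor\frac{e^{g/(3a)}}4\Big\rfloor,\quad T=Q\tau.$$

We have $\tau\ge\max\{2,\beta/5\}$. For large $d\eta^2$, we also have $g/(3a)\ge d/(12a^2)\ge10^{-5}d\eta^2$. Thus $T\ge\beta e^{cd\eta^2}$.

**(i) The disturbance.** Let $A_0$ be the state matrix of the network in which every leaf returns its outflow to its gate. Put $D_\sigma=A_0-A_\sigma\ge0$ and

$$w=\frac\delta2x+\min\Big\{1,\ \frac{\delta\|x\|}{2\|D_\sigma x\|}\Big\}D_\sigma x,$$

where the second term is zero if $D_\sigma x=0$. This map is nonnegative and satisfies Assumption 1. Whenever $\|D_\sigma x(t)\|\le\delta\|x(t)\|/2$, the system evolves as

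$$x(t+1)=\big(A_0+\tfrac\delta2I\big)x(t)+Bu(t).\tag{12}$$

**(ii) The exits stay hidden.** Fix the seed, and let $\bar x$ be the trajectory of (12) under the controller. It does not depend on $\sigma$. The mass of each star is multiplied by $1+\delta/2$ at every step. Hence $y(t)=(1+\delta/2)^{-t}\bar x(t)$ has mass $1/g$ in each star.

Draw $\sigma$ uniformly and let $F(t)=\sum_iy_{(i,\sigma_i)}(t)$. For each $t$, the quantity $gF(t)$ is a sum of independent $[0,1]$-valued variables, with total mean at most $g/a$. By Chernoff's inequality and a union bound,

$$F(b\tau)\le2/a\qquad\text{for all }b=1,\dots,Q$$

with probability at least $1-Qe^{-g/(3a)}\ge3/4$.

At every leaf, (12) gives $y(t+1)\ge(1-1/\tau)y(t)$. Since $(1-1/\tau)^\tau\ge1/4$, we have $F(t)\le4F(b\tau)$ for $(b-1)\tau\le t\le b\tau$. On the event above, it follows that for all $t\le T$,

$$\frac{\|D_\sigma\bar x(t)\|}{\|\bar x(t)\|}=\frac{F(t)}\tau\le\frac8{a\tau}\le\frac\delta2.$$

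By induction, the true trajectory equals $\bar x$ through time $T$. This proves (6) on that event.

**(iii) Estimation.** Let $\bar A$ be the estimate computed from $\bar x$ at time $T$. It does not depend on $\sigma$, and it equals $\hat A(T)$ on the event of step (ii).

The matrices $A_\sigma$ are at mutual distance $1/\tau$, so at most one lies at distance less than $1/(2\tau)$ from $\bar A$. That one is drawn with probability $a^{-g}\le1/4$. Since $1/(2\tau)>1/\beta$, both conclusions hold with probability at least $1/2$ over $\sigma$. Averaging over the seed gives a fixed $\sigma$ with the required property. ∎

### A.4 Proof of Theorem 3

**(i) The number of switches.** Write $\Theta=[A\ \ B]$. Suppose the $j$th switch occurs at step $t$, and let $\Theta_j$ be the model it discards. Then $x(t)\ne0$, since otherwise $u(t)$, $w(t)$ and $x(t+1)$ would all vanish. Put

$$z_j=\frac1{\|x(t)\|}\begin{bmatrix}x(t)\\u(t)\end{bmatrix}.$$

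By (5) and Assumption 1,

$$\|(\Theta-\Theta_j)z_j\|>\frac1{2\beta}-\delta\ge\frac1{4\beta}.$$

For $i<j$, both $\Theta$ and $\Theta_j$ fit the $i$th stored triple within $\delta$, so $\|(\Theta-\Theta_j)z_i\|\le2\delta$. For every $i$, Definition 1 gives $\|(\Theta-\Theta_j)z_i\|\le2L$.

Let $v_j$ be the sign vector of $(\Theta-\Theta_j)z_j$, and define

$$G_{ji}=4\beta\,v_j^\top(\Theta-\Theta_j)z_i.$$

For any finite initial sequence of switches, this matrix has rank at most $d$ and satisfies the hypotheses of Lemma 1 with $\varepsilon=8\eta$ and $M=8\beta L$. The bound on $S$ follows.

**(ii) The cost of one phase.** The switches divide time into $S+1$ phases, starting at times $0=\theta_0<\dots<\theta_S$. Each phase except the last ends with the step that triggers a switch.

Consider phase $j$, and let $\hat p$ solve (2) for its model. Write $\kappa(t)=s^\top x(t)+r^\top u(t)$, so that $\kappa(t)\ge\|x(t)\|$. At a step without a switch, (3) and $\hat p\le\beta\mathbf 1$ give

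$$\hat p^\top x(t+1)\le\hat p^\top x(t)-\kappa(t)+\tfrac12\|x(t)\|\le\hat p^\top x(t)-\tfrac12\kappa(t).\tag{13}$$

At the switching step, (3) and positivity of the model give $\kappa(t)\le\hat p^\top x(t)$. Summing yields

$$\sum_{t\text{ in phase }j}\kappa(t)\le2\hat p^\top x(\theta_j)\le2\beta\|x(\theta_j)\|.\tag{14}$$

**(iii) Growth between phases.** By (13), $\|x(t)\|\le\hat p^\top x(t)\le\beta\|x(\theta_j)\|$ throughout phase $j$. Hence

$$\|x(\theta_{j+1})\|\le(L+\delta)\beta\|x(\theta_j)\|\le2L\beta\|x(\theta_j)\|.$$

Summing (14) over the phases gives $J\le4\beta(2L\beta)^S\|x(0)\|$.

If $L=1$, then $\|x(t+1)\|\le\|x(t)\|+\delta\kappa(t)$ at every step. With (14), this gives $\|x(\theta_{j+1})\|\le(1+2\eta)\|x(\theta_j)\|$. Therefore

$$J\le2\beta\sum_{j=0}^S(1+2\eta)^j\|x(0)\|=\frac{(1+2\eta)^{S+1}-1}\delta\,\|x(0)\|.\qquad∎$$

### A.5 Proof of Corollary 1

If growth can be forced until time $T$, then

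$$J^\star\ge\frac12\sum_{t=0}^T(1+\delta/2)^t=\frac{(1+\delta/2)^{T+1}-1}\delta.$$

Since $\delta\le1$, this implies $\log(1+\delta J^\star)\ge\delta T/3$.

Theorem 1 now gives the first term in the lower bound of (7). Theorem 2 gives the second term when $d\eta^2$ exceeds the constant required there. Otherwise $e^{cd\eta^2}$ is bounded by an absolute constant, and the first term suffices because $d\ge C\Lambda^6$.

Theorem 3 with $L=1$ gives $\log(1+\delta J^\star)\le2\eta(\bar S+1)$, where $\bar S$ is its bound on the number of switches. This is the upper bound in (7).

For the asymptotic statements, note that $\delta J^\star=\eta J^\star/\beta$, that $\Lambda=O(\log d)$, and that $\log(2\beta d)=O(\log d)$. The hypotheses of (7) hold for all large $d$.

- If $\alpha>1/2$, then $d\eta^2\Lambda\to0$, so (7) gives $\log(1+\eta J^\star/\beta)=d^{1-\alpha+o(1)}$. For $\alpha>1$ this tends to zero, and hence $J^\star/\beta=d^{1+o(1)}$. For $\alpha<1$ it dominates $\log(1/\eta)$, and hence $\log(J^\star/\beta)=d^{1-\alpha+o(1)}$.
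- If $\alpha<1/2$, or if $\eta$ is fixed, then $d\eta^2$ dominates $\log d$. Taking logarithms in (7) gives $cd\eta^2\le\log\log(J^\star/\beta)\le Cd\eta^2\Lambda$ for all large $d$. ∎
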